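# Limits of Dopant Profiling for One-Dimensional Unipolar Diodes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A semiconductor device is rarely specified by its behavior at a single voltage. A designer who raises the current at the working point usually wants other parts of the current-voltage characteristic to stay as they were. The optimization models of [HP02, BP03] adjust the doping profile to a target current at one voltage. For the one-dimensional unipolar drift-diffusion model, Burger, Hinze and Pinnau [BHP07, Theorem 9] showed that every such target of the correct sign can be met. Since the design variable is an arbitrary function, one might hope for similar freedom at many voltages. We shall show that this fails, because all these diodes share a rigid analytic structure.

Let $J(U)$ be the current at the voltage $U$, measured in thermal voltages. For the stationary model of [BHP07, Section 3], with any integrable doping profile and any Debye length, we prove that $J$ is holomorphic in the strip $|\operatorname{Im}U|<\pi$ and that

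$$J(U)=\int_{[0,1]}k_s(U)\,d\mu(s),\qquad k_s(U):=\frac{e^U-1}{1-s+se^U},\tag{1}$$

with a finite nonnegative measure $\mu$. In other words, *the current is an operator monotone function of $e^U$*. The result is sharp in two senses. No larger domain of holomorphy is common to all profiles, and every function of the form (1) is a limit of characteristics of diodes connected in parallel.

For the design problem we obtain an explicit lower bound on the fitting error, independent of the reference profile, the Debye length and the penalty term. For instance, a redesign that amplifies the current at $U=4$ by 50% can preserve it at no more than eight voltages in $(0,8]$. We also determine exactly which currents a single diode can deliver at two or at three voltages when, as in [BHP07], the sign of the doping is unrestricted. For four or more voltages we give a necessary and a sufficient condition, and leave the exact feasible set of a single diode open.

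The closest earlier results concern real voltages. Uniqueness for the unipolar diode is due to Gajewski and Sommrey [GS92], and invertibility of the linearized system is shown in the proof of [BHP07, Theorem 2]. Alabau [Al96] proved monotonicity properties and analytic dependence on the current for one-dimensional devices without recombination. We know of no earlier doping-independent domain of holomorphy, and of no representation like (1). Our basic lemma is a nonlinear, complex counterpart of the sign arguments used in this literature. Constraining all designs at once by a half-plane property is an idea from the theory of linear composites [Be78, GP83]. In our constructions we prescribe the potential and recover the doping afterwards, as proposed in [BP03].

We first fix the model. Then we study it for complex voltages, derive two convexity properties, and construct nearly extremal devices. Finally, we return to the optimization problems.

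## 2 Models for Dopant Profiling at Several Voltages

Fix a Debye length $\lambda>0$ and contact densities $n_0,n_1>0$, and let $C\in L^1(0,1)$ be real. Throughout we write $z=e^U$. In Slotboom variables the model reads

$$\begin{gathered}\lambda^2V_{xx}=e^Vu-C,\qquad e^Vu_x=J\qquad\text{in }(0,1),\\ u(0)=1,\quad u(1)=z,\qquad V(0)=\log n_0,\quad V(1)=\log n_1-U,\end{gathered}\tag{2}$$

for $V\in W^{2,1}(0,1)$, $u\in C^1([0,1])$ and a constant $J$. The electron density is $n=e^Vu$. Integration gives

$$J\,R=z-1,\qquad R:=\int_0^1e^{-V}dx .\tag{3}$$

We call $C$ *admissible* if it is smooth on $[0,1]$, equals $n_0$ near $0$ and equals $n_1$ near $1$. The contacts are then charge neutral. All restrictions below hold for every $C\in L^1(0,1)$, whereas the constructions in our theorems produce admissible profiles for the given $\lambda,n_0,n_1$.

For voltages $U_i$ and targets $J_i^*$, the natural extension of the first design model in [BHP07] is

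$$\frac12\sum_i|J(U_i)-J_i^*|^2+\frac\alpha2\|C-C^*\|^2\to\min_C ,\tag{4}$$

where $C^*$ is a reference profile. The second model penalizes the total charge instead. Our results concern the first sum only and apply to both.

It is convenient to use the variables $\ell=\log n$ and $E=V_x$, in which (2) becomes

$$\begin{gathered}\ell_x=E+Je^{-\ell},\qquad \lambda^2E_x=e^\ell-C,\\ \ell(0)=\log n_0,\qquad \ell(1)=\log n_1,\qquad -\int_0^1E\,dx=U .\end{gathered}\tag{5}$$

We allow $U,J,\ell,E$ to be complex. Every solution of (5) yields one of (2) through $V=\log n_0+\int_0^xE$ and $u=e^{\ell-V}$. For real solutions this correspondence is bijective, since $u$ is then monotone and hence positive. A solution of (5) is called *principal* if $|\operatorname{Im}\ell|<\pi$ on $[0,1]$. Finally, we set

$$S:=\{U\in\mathbb C:\ |\operatorname{Im}U|<\pi\}.$$

## 3 Characteristics of Unipolar Diodes

### 3.1 Analysis for Complex Voltages

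The doping profile drops out of the imaginary part of (5). This leads to sign properties shared by all devices.

**Lemma 1.** *Let $(\ell,E,J)$ be a principal solution. If $\operatorname{Im}J=0$, then the solution and $U$ are real. If $\operatorname{Im}J>0$, then $\operatorname{Im}E<0$ on $[0,1]$, and both*

$$a:=-\operatorname{Im}V\qquad\text{and}\qquad b:=\operatorname{Im}(\ell-V)$$

*increase strictly from $0$ to $\operatorname{Im}U$. In all cases $\operatorname{Im}J$ and $\operatorname{Im}U$ have the same sign.*

*Proof.* The functions $\theta=\operatorname{Im}\ell$ and $h=-\operatorname{Im}E$ are of class $C^1$ and satisfy

$$\theta_x=\operatorname{Im}(Je^{-\ell})-h,\qquad \lambda^2h_x=-|n|\sin\theta,\qquad\theta(0)=\theta(1)=0 .\tag{6}$$

Since $|\theta|<\pi$, the function $h$ decreases where $\theta>0$ and increases where $\theta<0$.

For every $x\in[0,1]$ there is a zero $x_*$ of $\theta$ with $\theta_x(x_*)\le0$ and $h(x)\ge h(x_*)$. Indeed, if $x$ lies in the closure of a component of $\{\theta>0\}$, take its right end point. If $x$ lies in the closure of a component of $\{\theta<0\}$, take its left end point. Otherwise $\theta(x)=\theta_x(x)=0$, and we take $x_*=x$. By (6),

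$$h(x)\ge h(x_*)\ge\frac{\operatorname{Im}J}{|n(x_*)|}.$$

If $\operatorname{Im}J=0$, we apply this to the solution and to its complex conjugate and obtain $h\equiv0$. Then $\sin\theta\equiv0$, so the solution is real.

If $\operatorname{Im}J>0$, then $a_x=h>0$. With $\gamma=\arg J\in(0,\pi)$ we have

$$\theta_x=|J/n|\sin(\gamma-\theta)-h,$$

which is negative whenever $\theta=\gamma$ or $\theta=\gamma-\pi$. But $\theta$ starts and ends at $0$. A first point with $\theta=\gamma$, or a last point with $\theta=\gamma-\pi$, would therefore have $\theta_x\ge0$. Hence $0<\gamma-\theta<\pi$ everywhere, and $b_x=\operatorname{Im}(Je^{-\ell})>0$. The boundary values of $a$ and $b$ follow from (5). The case $\operatorname{Im}J<0$ follows by conjugation. ∎

**Lemma 2.** *Let $K\subset S$ be compact. The principal solutions with $U\in K$ satisfy $|\operatorname{Im}\ell|\le|\operatorname{Im}U|$, and $|J|+\|\ell\|_\infty+\|E\|_\infty$ is bounded on the set of these solutions.*

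*Proof.* We may assume $y=\operatorname{Im}U\ge0$. The number $c=\cos(y/2)$ has a positive lower bound on $K$. By Lemma 1, the increments of $a$ and $b$ over any subinterval lie in $[0,y]$. Thus $\theta=b-a$ has oscillation at most $y$. Since $\theta(0)=0$, we get $|\theta|\le y$, and there is a constant $\theta_0$ with

$$|\theta-\theta_0|\le y/2,\qquad|\theta_0|\le y/2 .$$

We first bound $u$. The argument of $e^{-V}$ is $a\in[0,y]$, so $|R|\ge c\int_0^1|e^{-V}|\,dx$. By (3),

$$\int_0^1|u_x|\,dx=|J|\int_0^1|e^{-V}|\,dx\le\frac{|z-1|}{c},\tag{7}$$

and $|u|$ is bounded above. If $y>0$, the derivative of $\operatorname{Re}(e^{-iy/2}u)$ is $|u_x|\cos(\gamma+a-y/2)$, where $\gamma=\arg J$. The angle increases within $(-\pi/2,3\pi/2)$, so this derivative can change sign only from positive to negative. The minimum is therefore attained at a contact, and

$$|u|\ge c\min(1,|z|).\tag{8}$$

For $y=0$ this holds because $u$ is real and monotone.

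Next, $f=\operatorname{Re}(e^{-i\theta_0}V)$ has bounded boundary values and satisfies

$$\lambda^2f_{xx}=|n|\cos(\theta-\theta_0)-C\cos\theta_0\ge-|C| .$$

Hence $f$ is bounded above. Since $|\operatorname{Im}V|<\pi$ and $\cos\theta_0\ge c$, so is $\operatorname{Re}V$. Consequently $n=e^Vu$ is bounded, $V_{xx}$ is bounded in $L^1$, and $V$ is bounded in $C^1$. Now (7) bounds $J$, and (8) keeps $|n|$ away from zero, which bounds $\ell$. ∎

We shall use the following property of the Brouwer degree (see [Ra73] or [Ll78, Chapter 9]). Let $D'\subset\mathbb C^2$ be bounded and open, let $\Psi$ be a $\mathbb C^2$-valued map holomorphic near $\overline{D'}$, and let $w\notin\Psi(\partial D')$. Then $\deg(\Psi,D',w)=1$ if and only if $w$ has exactly one preimage in $D'$ and the Jacobian of $\Psi$ is nonsingular there.

**Theorem 1.** *Let $C\in L^1(0,1)$. For every $U\in S$, problem (5) has exactly one principal solution. It depends holomorphically on $U$ and continuously on $C$, and it is real for real $U$. There is a nonzero finite nonnegative measure $\mu$ on $[0,1]$ such that (1) holds in $S$. Moreover,*

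$$0<\arg R(U)<\operatorname{Im}U\qquad\text{for }0<\operatorname{Im}U<\pi .\tag{9}$$

*Proof.* Consider the differential equations in (5) with the initial values $\ell(0)=\log n_0$ and $E(0)=E_0$. Let $D$ be the set of $(E_0,J)\in\mathbb C^2$ for which the solution exists on $[0,1]$ and satisfies $|\operatorname{Im}\ell|<\pi$. Then $D$ is open, and

$$\Psi(E_0,J):=\Big(\ell(1)-\log n_1,\ -\int_0^1E\,dx\Big)$$

is holomorphic on $D$. The principal solutions correspond to the preimages of $(0,U)$.

Fix $U\in S$ and let $K$ be the segment from $0$ to $U$. By Lemma 2 and the Arzelà–Ascoli theorem, $\Psi^{-1}(\{0\}\times K)$ is a compact subset of $D$. Choose a bounded open neighborhood $D'$ of it with $\overline{D'}\subset D$. Then $\deg(\Psi,D',(0,tU))$ does not depend on $t\in[0,1]$.

At zero voltage every principal solution is real by Lemma 1. Thus $J=0$, $u=1$, and $V$ solves the Dirichlet problem for $\lambda^2V_{xx}=e^V-C$. This is the Euler equation of a coercive, strictly convex functional and has exactly one solution. An element of the kernel of the Jacobian there gives a solution of

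$$\dot\ell_x=\dot E+\dot J/n,\qquad\lambda^2\dot E_x=n\dot\ell,\qquad\dot\ell(0)=\dot\ell(1)=\int_0^1\dot E\,dx=0 .$$

Integrating the first equation yields $\dot J=0$. Then $\lambda^2\dot\ell_{xx}=n\dot\ell$, so $\dot\ell=\dot E=0$.

The degree therefore equals one. Hence $(0,U)$ has exactly one preimage, with nonsingular Jacobian. The implicit function theorem gives the dependence on $U$ and $C$. Lemma 1 shows that the solution is real for real $U$. It also gives (9), because $\arg e^{-V}=a$.

As a function of $z$, the current is thus holomorphic in $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$. By Lemma 1 it maps the upper half-plane into itself. By Nevanlinna's theorem [Do74, Chapter II], every such function has the form

$$c_0+c_1z+\int_{(-\infty,0]}\Big(\frac1{t-z}-\frac t{1+t^2}\Big)d\nu(t),\tag{10}$$

with $c_0\in\mathbb R$, $c_1\ge0$, $\nu\ge0$ and $\int(1+t^2)^{-1}d\nu<\infty$. We subtract the value at $z=1$, which is zero, and substitute $s=1/(1-t)$. This gives (1), where $\mu$ is the sum of $c_1\delta_0$ and the image of $(1-t)^{-2}d\nu(t)$. ∎

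By Loewner's theorem [Do74], the functions (10) are exactly the operator monotone functions on $(0,\infty)$. For real $U$ the proof also recovers the known uniqueness and nondegeneracy of the state.

*Remark 1.* The kernels $k_0=e^U-1$ and $k_1=1-e^{-U}$ are the ideal diode laws for the two orientations. For $0<s<1$,

$$s(1-s)\,k_s(U)=\phi(\tau-U)-\phi(\tau),\qquad \phi(t)=\frac1{1+e^t},\quad\tau=\log\frac{1-s}s .$$

So (1) has the form of a Landauer formula, with Fermi functions and a nonnegative weight that does not depend on the voltage. This holds although (2) is classical, uses Boltzmann statistics and contains the self-consistent field.

### 3.2 Convexity for Real Voltages

For three voltages the following two properties will turn out to be the only constraints.

**Proposition 1.** *For every $C\in L^1(0,1)$, the function $R$ is strictly concave in $z\in(0,\infty)$, and $\log R$ is strictly convex in $U\in\mathbb R$.*

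*Proof.* By (9), $R$ also has the form (10). It is therefore strictly concave unless $R=c_0+c_1z$ with $c_1>0$. In that case $J$ would be bounded for $U\ge0$. Lemma 1 implies $\partial_UE\le0$ for real $U$, so $E$ is bounded above for $U\ge0$. Gronwall's inequality for $n_x=nE+J$ would then bound $n$. The Poisson equation would give $V=-Ux+O(1)$, and hence $R=O(e^U/U)$ as $U\to\infty$. This contradicts $c_1>0$.

For the second assertion let $F=-\log R$, and denote derivatives in $U$ by dots. It suffices to show $\ddot F<0$ for $U\ne0$. Solving the equation for $u$ gives

$$n(x)=\int_0^1e^{A(x,t)}dt,\qquad A(x,t)=F+V(x)-V(t)+U\,\mathbf 1_{\{t<x\}} .$$

Thus $\ddot n=m+Q$, where $m=\int_0^1e^A\ddot A\,dt$ and $Q=\int_0^1e^A\dot A^2dt$. We have $Q>0$, because $\dot V$ is continuous with $\dot V(0)=0$ and $\dot V(1)=-1$. Direct differentiation yields

$$(e^{-V}m)_x=u\ddot V_x+u_x\ddot F,\qquad\lambda^2\ddot V_{xx}=m+Q,\qquad\ddot V(0)=\ddot V(1)=0 .\tag{11}$$

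Since $A(1,t)-A(0,t)=\log(n_1/n_0)$, the quotient $Q/n$ has the same value $q>0$ at both contacts. There $\ddot n=0$, and so $e^{-V}m=-qu$ at $x=0,1$.

We use an adjoint problem of the type in [BHP07, Theorem 2]. Let $\xi$ solve

$$-\lambda^2(e^{-V}\xi_x)_x+u\xi=1,\qquad\xi_x(0)=\xi_x(1)=0 .$$

By the maximum principle, $\xi$ lies between $1$ and $1/z$. The function $p=-e^{-V}\xi_x$ vanishes at the contacts and satisfies

$$\lambda^2p_x=1-u\xi,\qquad-\lambda^2p_{xx}+np=u_x\xi .$$

Hence $p$, like $u_x$, has the sign of $U$ in $(0,1)$. Testing the second equation of (11) with $p$ gives $\int pm=\int u\xi\ddot V_x-\int pQ$. Testing the first with $\xi$ then gives

$$\ddot F\int_0^1u_x\xi\,dx=-q\big(z\xi(1)-\xi(0)\big)-\int_0^1pQ\,dx .$$

The bounds on $\xi$ imply $U(z\xi(1)-\xi(0))\ge0$. Both integrals have the sign of $U$, so $\ddot F<0$. ∎

### 3.3 Asymptotic Behavior of Depleted Devices

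We now construct profiles which show that Theorem 1 is sharp. Let $\sigma$ be smooth and positive on $[0,1]$, equal to $n_0$ near $0$ and to $n_1$ near $1$. Then

$$C=\sigma-\lambda^2(\log\sigma)_{xx}\tag{12}$$

is admissible, and $v=V-\log\sigma$ satisfies

$$\lambda^2v_{xx}=\sigma(e^vu-1),\qquad u_x=Je^{-v}/\sigma,\qquad v(0)=0,\quad v(1)=-U .\tag{13}$$

Our first device consists of a thin depleted layer followed by a highly conducting region.

**Lemma 3.** *Let $P$ be the convex hull of finitely many smooth positive functions on $[0,1]$. For $\rho\in P$ and small $\varepsilon>0$ there are admissible profiles $C_{\varepsilon,\rho}$, continuous in $\rho$ with values in $L^1$, for which*

$$R(U)=\int_0^1e^{Ut}\rho(t)\,dt+O(\sqrt\varepsilon),$$

*uniformly for $\rho\in P$ and $U$ in bounded real intervals.*

*Proof.* We use (12) with

$$\sigma=\chi_0n_0+\chi_1\frac{\varepsilon}{\rho(x/\varepsilon)}+\chi_2\varepsilon^{-4}+\chi_3n_1 .$$

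Here $(\chi_i)$ is a smooth partition of unity independent of $\rho$, with $\chi_0=1$ near $0$, $\chi_3=1$ near $1$, and $\chi_1$ supported in $(0,\varepsilon)$. Outside a set of measure at most $\varepsilon^5$, we require $\chi_1=1$ on $[0,\varepsilon]$ and $\chi_2=1$ on $[\varepsilon,1]$. For small $\varepsilon$ we have $c\varepsilon\le\sigma\le\varepsilon^{-4}$ with some $c>0$, and hence

$$\int_0^\varepsilon\sigma+\int_\varepsilon^1|\sigma-\varepsilon^{-4}|=O(\varepsilon),\qquad\int_0^\varepsilon\Big|\frac1\sigma-\frac{\rho(x/\varepsilon)}\varepsilon\Big|+\int_\varepsilon^1\frac1\sigma=O(\varepsilon^4).\tag{14}$$

Since $u$ lies between $1$ and $z$, the maximum principle gives $|v|\le|U|$. Thus $R$ is bounded away from zero, $J=O(1)$, and $u=z+O(\varepsilon^4)$ on $[\varepsilon,1]$.

On $[0,\varepsilon]$ the oscillation of $v_x$ is $O(\varepsilon)$. It follows that

$$v(\varepsilon t)=t\,v(\varepsilon)+O(\varepsilon^2)\quad(0\le t\le1),\qquad v_x(\varepsilon)=O(\varepsilon^{-1}).$$

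On $[\varepsilon,1]$ the bounded function $w=v+U$ satisfies $w(1)=0$ and

$$\lambda^2w_{xx}=\varepsilon^{-4}(e^w-1)+g,\qquad\|g\|_{L^1}=O(1).$$

Testing with $w$ gives $\|w_x\|^2+\varepsilon^{-4}\|w\|^2=O(\varepsilon^{-1})$ in the norm of $L^2(\varepsilon,1)$. Therefore $w(\varepsilon)^2\le2\|w\|\|w_x\|=O(\varepsilon)$, and $v(\varepsilon t)=-Ut+O(\sqrt\varepsilon)$. We insert this into $R=\int_0^1e^{-v}\sigma^{-1}dx$ and use (14). ∎

**Theorem 2.** *Let $\lambda,n_0,n_1>0$ be fixed.*

*(a) The locally uniform limits on $\mathbb R$ of finite sums of characteristics of admissible profiles are exactly the functions (1) with a finite measure $\mu\ge0$.*

*(b) For every open disc $\Delta$ centered on $\partial S$ there is an admissible profile whose characteristic has no holomorphic extension to $S\cup\Delta$.*

*Proof.* (a) Let $M>0$ and $s\in[0,1]$. We apply Lemma 3 to densities $\rho$ that converge weakly to $M^{-1}((1-s)\delta_0+s\delta_1)$. By (3), $Mk_s$ is a locally uniform limit of characteristics. Every $\mu$ is a weak limit of finitely supported measures, so all functions (1) occur. Conversely, finite sums of characteristics have the form (1). This class is closed, because $k_s(1)\ge1-e^{-1}$ bounds the masses along a convergent sequence, and bounded sets of measures are weakly precompact.

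(b) Let $U_c$ be the center of $\Delta$. Since $e^{U_c}<0$, there is $s\in(0,1)$ for which $k_s$ has a simple pole at $U_c$. Take a small circle $\Gamma\subset\Delta$ around $U_c$. Take also a bounded connected open set $G\subset S\cup\Delta$ that contains $0$ and $\Gamma$ and whose closure contains no zero of $1-s+se^U$.

We choose functions $\sigma_j$ as in (12) and numbers $\varepsilon_j>0$ such that

$$\|\sigma_j\|_{L^1}\to0,\qquad r_j:=\varepsilon_j/\sigma_j\rightharpoonup(1-s)\delta_0+s\delta_1 .$$

To do so, start from smooth positive $\rho_j$ with this weak limit and take $\varepsilon_j\le j^{-1}\min\rho_j$. Then raise $\varepsilon_j/\rho_j$ to the contact values on sufficiently short intervals.

In terms of $w=v+Ux$, problem (13) is the fixed point equation

$$w=-\lambda^{-2}\,\mathcal G\big[\sigma_j(e^{w-Ux}u-1)\big],\qquad u(x)=1+(z-1)\frac{\int_0^xr_je^{Ut-w}dt}{\int_0^1r_je^{Ut-w}dt},$$

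where $\mathcal G:L^1\to C([0,1])$ inverts $-\partial_{xx}$ with zero boundary values. For $w=0$ the denominator converges to $1-s+se^U$ uniformly on $G$. Hence there is $\delta>0$ such that, for large $j$, it stays away from zero for all $U\in G$ and all complex $w$ with $\|w\|_\infty\le\delta$.

On this ball the fixed point map and its derivative in $w$ are $O(\|\sigma_j\|_{L^1})$. For large $j$ the contraction principle gives a fixed point $w_j(U)$. It is holomorphic in $U\in G$, real for real $U$, and tends to zero uniformly. Consequently

$$\frac{z-1}{\int_0^1r_je^{Ut-w_j}dt}\longrightarrow k_s(U)\qquad\text{uniformly on }G .$$

For real $U$ the left-hand side equals $J_j(U)/\varepsilon_j$, where $J_j$ is the characteristic belonging to $\sigma_j$. If $J_j$ extends to $S\cup\Delta$, this equality holds throughout $G$, and the left-hand side has integral zero over $\Gamma$. Since $\oint_\Gamma k_s\,dU\neq0$, this is impossible for large $j$. ∎

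*Remark 2.* These profiles change sign in general. If the contact densities may vary, positive profiles suffice for (b), and for approximating each $k_s$ up to a constant factor. In the proof of (b), choose $\log\rho_j$ convex and affine near the end points, and take $\sigma_j=\varepsilon_j/\rho_j$ without modification. Then (12) is positive and the contacts are charge neutral. The set $G$ may be chosen to contain any bounded real interval.

## 4 Consequences for the Optimization Problems

### 4.1 Feasible Targets

Let $U_1<\dots<U_N$ be nonzero real voltages and $z_i=e^{U_i}$. By (3) we need only consider targets with $J_i^*U_i>0$, and we put $R_i^*=(z_i-1)/J_i^*$. Let $\mathcal M\subset\mathbb R^N$ be the convex cone generated by the vectors $(z_1^t,\dots,z_N^t)$ with $0\le t\le1$.

**Theorem 3.** *Let $\lambda,n_0,n_1>0$ be fixed, with no sign constraint on the doping.*

*(a) An inequality $\sum_ic_iJ(U_i)\ge0$ holds for all $C\in L^1(0,1)$ if and only if $\sum_ic_ik_s(U_i)\ge0$ for all $s\in[0,1]$.*

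*(b) If $(R_1^*,\dots,R_N^*)$ is an interior point of $\mathcal M$, then some admissible profile satisfies $J(U_i)=J_i^*$ for all $i$.*

*(c) For $N=2$ the targets can be met if and only if*

$$1<R_2^*/R_1^*<z_2/z_1 .\tag{15}$$

*For $N=3$ they can be met if and only if*

$$(1-\eta)R_1^*+\eta R_3^*<R_2^*<(R_1^*)^{1-\vartheta}(R_3^*)^{\vartheta},\qquad\eta=\frac{z_2-z_1}{z_3-z_1},\quad\vartheta=\frac{U_2-U_1}{U_3-U_1}.\tag{16}$$

*In (c) it makes no difference whether all integrable profiles or only admissible ones are allowed.*

*Proof.* Part (a) follows from Theorems 1 and 2(a).

For (b), choose an $N$-simplex in $\mathcal M$ with $R^*=(R_i^*)_i$ in its interior. After a small perturbation, its vertices are $(\int_0^1z_i^t\rho_j(t)\,dt)_i$ with smooth positive $\rho_0,\dots,\rho_N$. Send the point with barycentric coordinates $(t_j)$ to the vector $(R(U_i))_i$ of the profile $C_{\varepsilon,\rho}$, where $\rho=\sum t_j\rho_j$. This map is continuous by Theorem 1, and it tends uniformly to the identity by Lemma 3. For small $\varepsilon$ it has degree one at $R^*$ and thus attains this value.

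In (c), necessity follows from Proposition 1. For (15), note that a positive, strictly concave function $R$ on $(0,\infty)$ increases strictly, while $R/z$ decreases strictly.

For sufficiency we use (b). Condition (15) describes the interior of $\mathcal M$ for $N=2$. For $N=3$ the generators of $\mathcal M$ are positive multiples of $(1,X^\vartheta,X)$ with $1\le X\le z_3/z_1$. The chord of the concave arc $Y=X^\vartheta$ over this interval is $Y=1-\eta+\eta X$. So (16) says that $(R_3^*/R_1^*,R_2^*/R_1^*)$ lies strictly between the chord and the arc, which means that $R^*$ is interior to $\mathcal M$. ∎

For $N=1$, part (b) gives the feasibility result of [BHP07, Theorem 9] for charge neutral contacts.

### 4.2 Lower Bounds for the Fitting Error

We next compare a redesigned device with a reference device. Let $U_0,\dots,U_N$ be distinct nonzero real voltages, in any order, and set

$$\Pi_i:=\prod_{j\ne i}\Big|\tanh\frac{U_i-U_j}4\Big| .$$

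**Theorem 4.** *Let $J$ and $J^0$ be the characteristics of two diodes (2), with arbitrary integrable profiles and possibly different $\lambda,n_0,n_1$. Then $f=\tanh\big(\tfrac14\log(J/J^0)\big)$ satisfies*

$$\frac{|f(U_0)|}{\Pi_0}\le1+\sum_{i=1}^N\frac{|f(U_i)|}{\Pi_i}.\tag{17}$$

*In particular, for the targets $J_0^*=\kappa J^0(U_0)$ with $\kappa>1$ and $J_i^*=J^0(U_i)$ for $i\ge1$, every doping profile has*

$$\max_{0\le i\le N}\Big|\log\frac{J(U_i)}{J_i^*}\Big|\ \ge\ 4\,\frac{\tanh(\frac14\log\kappa)-\Pi_0}{\sum_{i=0}^N\Pi_0/\Pi_i}.\tag{18}$$

*Proof.* By (3) and (9), $\log(J/J^0)=\log R^0-\log R$ is a holomorphic map of $S$ into $S$. Hence $|f|<1$ on $S$. The variable $\omega=\tanh((U-U_0)/4)$ maps $S$ conformally onto the unit disc. It sends the $U_i$ to real points $\omega_i$, with $\omega_0=0$. The Blaschke product

$$B(\omega)=\prod_{j=0}^N\frac{\omega-\omega_j}{1-\omega_j\omega}$$

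satisfies $|B'(\omega_i)|=\Pi_i/(1-\omega_i^2)$, by the addition formula for $\tanh$. Integrating $f/B$ over the circle $|\omega|=r$ and letting $r\to1$ gives

$$\Big|\sum_{i=0}^N\frac{f(U_i)}{B'(\omega_i)}\Big|\le1,$$

which implies (17).

Let $\delta$ be the left-hand side of (18). Then $|f(U_0)|\ge\tanh(\frac14\log\kappa)-\delta/4$, and $|f(U_i)|\le\delta/4$ for $i\ge1$. Inserting these bounds into (17) gives (18). ∎

Whenever $\Pi_0<\tanh(\frac14\log\kappa)$, the fitting term in (4) therefore stays away from zero as $\alpha\to0$, whichever penalty is used. If $|U_i-U_0|\le L$ for all $i$, then $\Pi_0\le\tanh^N(L/4)$. So the amplification compatible with $N$ preserved currents in a fixed window tends to one exponentially fast in $N$.

The computations in [BHP07] use $\kappa=3/2$, for which $\tanh(\frac14\log\kappa)=5-2\sqrt6>0.1$. Since $\tanh^9(1)<0.09$, we obtain the example from the introduction.

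### 4.3 Expansion about Thermal Equilibrium

Finally, (1) shows that the perturbation series at zero voltage, written in a suitable variable, converges for every device at every voltage.

**Corollary 1.** *For every $C\in L^1(0,1)$ and all $U\in S$,*

$$J(U)=4J'(0)\sum_{j=1}^\infty a_j\tanh^j(U/4),\qquad a_1=1,\quad|a_j|\le j .$$

*For each $j$, the bound cannot be lowered on the class of admissible profiles.*

*Proof.* With $\omega=\tanh(U/4)$ and $\cos\varphi=1-2s$ we have

$$k_s=\frac{4\omega}{1-2\omega\cos\varphi+\omega^2}=4\sum_{j=1}^\infty\frac{\sin j\varphi}{\sin\varphi}\,\omega^j .$$

We integrate against $\mu$, whose mass is $J'(0)$, and use $|\sin j\varphi|\le j|\sin\varphi|$. By the proof of Theorem 2(a), there are characteristics with bounded masses that converge on $\mathbb R$ to $k_0=4\sum j\omega^j$. Their coefficients converge by Vitali's theorem. ∎

This computation is the classical one for typically real functions (cf. [Du83, Chapter 2]), with the ideal diode in the role of the Koebe function. The coefficients are obtained by differentiating (5) at $U=0$, which requires one equilibrium solve followed by linear problems with a fixed operator. For $|U|\le L$ and $r=\tanh(L/4)$, truncation after $m$ terms leaves an error of at most

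$$4J'(0)\,\frac{(m+1)\,r^{m+1}}{(1-r)^2}$$

at real voltages. The rate deteriorates for large $L$, but it depends neither on the doping nor on the Debye length. On a fixed voltage range, all normalized characteristics $J/J'(0)$ thus lie within $\varepsilon$ of a single linear space of dimension $O(\log(1/\varepsilon))$.
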